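# THE MAXIMUM PRINCIPLE ON CLOSED BOUNDED CLASSES OF CONTROLS, AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

Chang [1] gave a maximum principle for systems with several merit criteria and a state constraint, the controls being confined to an operatively convex class. In this paper the class is any $L^1$-closed set of controls with values in a compact set, and no convexity is assumed. The system is continuously differentiable in the state, the time interval and initial state are fixed, and terminal equalities are imposed exactly. The results are as follows.

1. One multiplier serves all variations which persist near the noninferior control and do not jump at an atom of its measure, even if they can be performed only in the relaxed closure of the class (Theorem 2). Chang's theorem on a fixed interval, with two corrections that it needs, is a corollary.
2. For weakly continuous fields of variations this is best possible. Such a field gives a necessary condition in all problems *if and only if* it is tangent to the relaxed closure (Theorem 3).
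3. The linearized principle holds on a closed class if and only if the class is convex (Theorem 4). The integral maximum principle holds if and only if its relaxed closure is convex (Theorem 5).

The closest earlier work follows two lines. Chang, Gamkrelidze [2], Neustadt [3] and, for much rougher data than ours, Sussmann [4] use families of controls depending continuously on finitely many parameters. Fattorini and Frankowska [5], and later multiplier rules such as [6], [7], use completeness together with variations performed inside the class. The requirement that a variation be available at all nearby controls is taken from this second line. These works give sufficient conditions for a multiplier rule, and I know of no earlier converse. Theorem 5 shows that for closed classes Gamkrelidze's approximation property is necessary for the integral maximum principle, and that its continuity requirement is automatic. Example 2 applies the theory to a class containing no nonconstant continuous family at all.

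**Relaxed closure and tangent fields.** Let $T=[0,1]$ and let $U\subset\mathbb R^m$ be compact. A *control* is a measurable function $u:T\to U$. A nonempty class $C$ of controls is *closed* if it is closed in $L^1$.

The answer will depend on how the control may enter the system. A *type* is a separable Banach space $\mathcal F$ of continuous functions on $U$ which contains the affine functions and whose norm dominates the maximum norm (compare [8]). The main examples are:

- the affine functions, $\mathcal F_{\rm aff}$;
- the continuous functions, $\mathcal F_0$;
- the continuously differentiable functions, $\mathcal F_1$, when $U$ is a ball.

Fix a type and put $\Phi=L^1(T;\mathcal F)$. A *relaxed control* $\sigma$ is a measurable family of probability measures $\sigma(t)$ on $U$. Substitution of $\sigma$ for $u$ means integration against $\sigma(t)$. We identify $\sigma$ with the functional

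$$\langle\sigma,\varphi\rangle=\int_0^1\varphi(t,\sigma(t))\,dt,\qquad\varphi\in\Phi. \tag{1}$$

A control $u$ is a relaxed control, and is written $[u]$ when it enters a sum in $\Phi^*$. The word *weak* refers to the weak* topology of $\Phi^*$. The set $\mathcal R$ of relaxed controls is convex and weakly compact [9, Chap. IV]. The weak closure of $C$ is its *relaxed closure* $K$.

Choose $e_1,e_2,\dots\in\mathcal F$ with dense span and $\sum\|e_j\|^2\le1$, the first $m$ being nonzero multiples of the coordinates of $u$. For $a\in L^1(T;\ell^2)$, the function $a\cdot e=\sum a_j(t)e_j(u)$ has norm at most $\|a\|_1$ in $\Phi$. Each $w\in\Phi^*$ is therefore determined by a function $\bar w\in L^\infty(T;\ell^2)$, through $\langle w,a\cdot e\rangle=\int a\cdot\bar w\,dt$. Write $\|w\|_p$ for the $L^p$ norm of $\bar w$.

In this way $\mathcal R$ becomes a weakly compact convex subset of $L^1(T;\ell^2)$ and of $L^2(T;\ell^2)$, with its weak topology unchanged. A control corresponds to $e(u(t))$, so a closed class is closed in both norms.

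Choose also $\alpha_j\in L^\infty(T;\ell^2)$ with span dense in $L^1(T;\ell^2)$ and $\sum\|\alpha_j\|_\infty^2\le1$. Put $\varphi_j=\alpha_j\cdot e$ and $Pw=(\langle w,\varphi_j\rangle)_j\in\ell^2$. The $\varphi_j$ have dense span in $\Phi$, and

$$|Pw|\le\|w\|_1\le\|w\|_2\le\|w\|_{\Phi^*}. \tag{2}$$

On bounded subsets of $\Phi^*$, the metric $|P(w-w')|$ gives the weak topology.

A *field* is a weakly continuous map $V:K\to\Phi^*$. It is bounded, by the uniform boundedness principle. It is *tangent* if for every $u\in C$ there is a weakly continuous curve $\sigma_s\in K$, $0\le s\le1$, with

$$\langle\sigma_s-[u],\varphi\rangle=\int_0^s\langle V(\sigma_{s'}),\varphi\rangle\,ds',\qquad\varphi\in\Phi. \tag{3}$$

**The control problem and its multipliers.** The state $x\in\mathbb R^n$ and the merit variables $y\in\mathbb R^N$ obey

$$\dot x=f(x,u,t),\quad x(0)=x_0,\qquad \dot y=g(x,u,t),\quad y(0)=0. \tag{4}$$

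Put $z=(x,y)$ and $h=(f,g)$. The system is *of type* $\mathcal F$ if the following hold.

(A1) $h$ and $h_x$ are continuous in $(x,u)$, and $|h_x|\le\Lambda(t)$ with $\Lambda$ integrable.

(A2) The map $(x,t)\mapsto h(x,\cdot,t)$ takes values in $\mathcal F^{n+N}$. It is continuous in $x$ and measurable in $t$, and its norm has an integrable bound on each bounded set of $x$.

For a continuous path $x(\cdot)$, the function $h^x(t,u)=h(x(t),u,t)$ then lies in $\Phi^{n+N}$ and depends continuously on the path. Each $\sigma\in\mathcal R$ has a unique trajectory $z_\sigma$.

Suppose that $\sigma_k\to\sigma$ weakly, $x_k\to x$ uniformly, and $\chi$ is bounded and measurable. Then, for $\phi=h$ and for $\phi=h_x$,

$$\int_0^t\chi\,\phi(x_k,\sigma_k,s)\,ds\to\int_0^t\chi\,\phi(x,\sigma,s)\,ds\quad\text{uniformly in }t. \tag{5}$$

Indeed, dominated convergence allows $x_k$ to be replaced by $x$. Weak convergence in $\mathcal R$ extends to integrands with values in the uniform closure of $\mathcal F$, which contains the components of $h_x(x,\cdot,t)$. Equicontinuity gives the uniformity. By (5) and Gronwall's inequality, $\sigma\mapsto z_\sigma$ is continuous from the weak to the uniform topology.

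Let $F:\mathbb R^n\to\mathbb R^q$ and $G:\mathbb R^n\to\mathbb R$ be continuously differentiable. A control $u$ is *allowed* if

$$u\in C,\qquad F(x_u(1))=0,\qquad G(x_u(t))\le0\ \text{ on }T. \tag{6}$$

The choices $q=0$ and $G\equiv-1$ remove the last two constraints. An allowed control $\hat u$, with trajectory $\hat z$, is *noninferior* if no allowed control makes every $y_i(1)$ strictly smaller. This includes the noninferior controls of [1].

A *multiplier* at $\hat u$ is a triple $\mu=(c,\lambda,\zeta)$. Here $c\ge0$ is in $\mathbb R^N$, $\lambda\in\mathbb R^q$, $\zeta$ is a nonnegative measure carried by $\{t:G(\hat x(t))=0\}$, and

$$\|\mu\|:=|c|+|\lambda|+\zeta(T)=1.$$

With $\eta(t)=G_x(\hat x(t))$, its adjoint row vector and its Hamiltonian $H\in\Phi$ are given by

$$\psi(t)=-\lambda F_x(\hat x(1))-\int_{(t,1]}\eta\,d\zeta+\int_t^1(\psi f_x-c\,g_x)(\hat x,\hat u,s)\,ds, \tag{7}$$

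$$H(t,u)=\Psi(t)\,h(\hat x(t),u,t),\qquad\Psi=(\psi,-c). \tag{8}$$

**First variations of the path.** A *variation* consists of a finite set $D\subset[0,1)$, a number $M\ge0$, and a function

$$v(t)=\int_0^t\rho(s)\,ds+\sum_{\tau\in D,\ \tau<t}r_\tau$$

with values in $\mathbb R^{n+N}$, where $\rho$ is integrable. Let $B=h_z(\hat x,\hat u,t)$, with transition matrix $A(t,s)$. The first variation $\Delta z=(\Delta x,\Delta y)$ is

$$\Delta z(t)=v(t)+\int_0^tB\,\Delta z\,ds=\int_{[0,t)}A(t,s)\,dv(s).$$

By (7), $\Psi(t)=\Psi(1)A(1,t)-\int_{(t,1]}(\eta(s),0)A(s,t)\,d\zeta(s)$. Fubini's theorem therefore gives

$$-\int\Psi\,dv=c\,\Delta y(1)+\lambda F_x\Delta x(1)+\int\eta\,\Delta x\,d\zeta. \tag{9}$$

Let $D_\delta=\{t:\operatorname{dist}(t,D)<\delta\}$. The variation is *persistent* at $\hat u$ if for every $\delta>0$ there are a weak neighborhood $W$ of $\hat u$ and a number $L$ with the following property. For each $u\in C\cap W$ there are arbitrarily small $\epsilon>0$, and corresponding $\sigma\in K$, such that

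$$\|\sigma-[u]\|_1\le L\epsilon, \tag{10}$$

$$\left|\frac1\epsilon\int_0^t\big(h(x_u,\sigma,s)-h(x_u,u,s)\big)ds-v(t)\right|\le\delta+M\,1_{D_\delta}(t)\quad\text{on }T. \tag{11}$$

This condition concerns one variation at a time. The relaxed control $\sigma$ need not belong to $C$, and need not depend continuously on $u$ or $\epsilon$.

THEOREM 1. (i) *For a persistent variation, the defining property also holds with* (11) *replaced by*

$$\left|\epsilon^{-1}(z_\sigma(t)-z_u(t))-\Delta z(t)\right|\le\delta+M\,1_{D_\delta}(t). \tag{12}$$

(ii) *If $V$ is a tangent field, then $v(t)=\langle V(\hat u),1_{[0,t]}h^{\hat x}\rangle$, with $D$ empty, is persistent, and $\int\Psi\,dv=\langle V(\hat u),H\rangle$.*

*Proof.* (i) Use the definition with some $\delta'\le\delta/2$. Let $R(t)$ be the expression inside the bars in (11), and put

$$E=\frac{z_\sigma-z_u}{\epsilon}-\Delta z-R,\qquad\tilde B=\int_0^1h_z\big(x_u+\vartheta(x_\sigma-x_u),\sigma,t\big)\,d\vartheta.$$

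Then $|\tilde B|\le\Lambda$ and

$$E(t)=\int_0^t(\tilde B-B)\Delta z\,ds+\int_0^t\tilde BR\,ds+\int_0^t\tilde BE\,ds.$$

The second integral is bounded by $\delta'\int_T\Lambda+M\int_{D_{\delta'}}\Lambda$, which tends to zero with $\delta'$. By (5), the first tends uniformly to zero as $u$ and $\sigma$ tend weakly to $\hat u$. By (2) and (10), it is therefore small when $W$ and $\epsilon$ are small. Gronwall's inequality now makes $|E|\le\delta/2$, and (12) follows.

(ii) The function $v$ is absolutely continuous by (A2). Take $\sigma=\sigma_\epsilon$ from (3). Then (10) holds with $L=\sup\|V\|_{\Phi^*}$, and the quotient in (11) equals

$$\frac1\epsilon\int_0^\epsilon\langle V(\sigma_s),1_{[0,t]}h^{x_u}\rangle\,ds.$$

Let $u\to\hat u$ weakly and $\epsilon\to0$. Then $h^{x_u}\to h^{\hat x}$ in norm, and $V(\sigma_s)\to V(\hat u)$ weakly and boundedly. The functions $1_{[0,t]}h^{\hat x}$ form a norm compact set, so the quotient tends to $v(t)$ uniformly. The last identity holds for step functions in place of $\Psi$, and hence for $\Psi$ by dominated convergence. ∎

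**General theorems on noninferior controls.**

THEOREM 2. *Let $C$ be a closed class, and let $\hat u$ be noninferior in a problem of type $\mathcal F$. There is one multiplier such that*

$$\int\Psi\,dv\le0 \tag{13}$$

*for every persistent variation with $\zeta(D)=0$. In particular, for every tangent field,*

$$\langle V(\hat u),H\rangle\le0. \tag{14}$$

The proof follows the penalty method of Clarke [10], with a linear perturbation in place of Ekeland's principle. The following lemma is what permits variations to leave the class.

LEMMA 1. *Let $C$ be closed, let $J:K\to\mathbb R$ be weakly continuous, and let $\theta>0$. There is $a\in L^\infty(T;\ell^2)$ with $\|a\|_\infty\le\theta$ such that $J(\sigma)+\langle\sigma,a\cdot e\rangle$ attains its minimum over $K$ at a point of $C$.*

*Proof.* Stegall's theorem [11] concerns a closed bounded convex set with the Radon–Nikodým property in a Banach space, for instance a weakly compact convex set. It states that a lower semicontinuous function bounded below on such a set attains its minimum after the addition of a suitable continuous linear functional, of arbitrarily small norm.

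Apply it on $\mathcal R\subset L^1(T;\ell^2)$ to the function equal to $J$ on $C$ and to $\max J+3\theta$ elsewhere. This function is lower semicontinuous in norm, because $C$ is closed. Since $|\langle\sigma,a\cdot e\rangle|\le\theta$ on $\mathcal R$, the minimizer lies in $C$. By weak continuity and density, it also minimizes $J+\langle\cdot,a\cdot e\rangle$ over $K$. ∎

We also need a differentiable penalty. Obtaining one from a strictly convex dual norm is a known device [12]. For triples $\mu=(c,\lambda,\zeta)$ define the inner product norm

$$|\mu|_0^2=|c|^2+|\lambda|^2+\sum_{j\ge0}2^{-j-1}\Big(\int t^j\,d\zeta\Big)^2.$$

Let $\mathcal M$ consist of the triples with $c\ge0$, $\zeta\ge0$ and $\|\mu\|+|\mu|_0\le1$, with no condition on the support of $\zeta$. It is convex, and compact for weak convergence of measures. For $w=(w_1,w_2,w_3)$, with $w_1\in\mathbb R^N$, $w_2\in\mathbb R^q$ and $w_3$ continuous on $T$, put

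$$\mu\cdot w=c\,w_1+\lambda w_2+\int w_3\,d\zeta,\qquad p(w)=\max_{\mu\in\mathcal M}\mu\cdot w.$$

The function $p$ is nonnegative and Lipschitz for the uniform norm. It vanishes only if $w_1\le0$, $w_2=0$ and $w_3\le0$.

LEMMA 2. *Where $p(w)>0$, the maximizer $\mu(w)$ is unique, depends continuously on $w$, and satisfies $\|\mu(w)\|\ge1/2$.*

*Proof.* By homogeneity every maximizer has $\|\mu\|+|\mu|_0=1$. Since $|\mu|_0\le\|\mu\|$, the bound follows. The midpoint of two maximizers is a maximizer, which forces equality in the triangle inequality for $|\cdot|_0$. They are therefore positive multiples of each other, and so equal. Continuity follows from uniqueness and compactness. ∎

*Proof of Theorem 2.* For $0<\theta<1$ and $\sigma\in K$ let

$$w_\sigma=\big(y_\sigma(1)-\hat y(1)+\theta^2(1,\dots,1),\ F(x_\sigma(1)),\ G(x_\sigma(\cdot))\big).$$

Noninferiority gives $p(w_u)>0$ for all $u\in C$. Also $p(w_{\hat u})\le\sqrt N\theta^2$.

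Apply Lemma 1, with bound $\theta^2$, to $J(\sigma)=p(w_\sigma)+\theta|P(\sigma-[\hat u])|$. Call the minimizer $u_\theta\in C$. Comparison with $\hat u$ gives $|P([u_\theta]-[\hat u])|\le(\sqrt N+2)\theta$, so $u_\theta\to\hat u$ weakly as $\theta\to0$. Minimality and (2) give

$$p(w_\sigma)-p(w_{u_\theta})\ge-2\theta\,\|\sigma-[u_\theta]\|_1,\qquad\sigma\in K. \tag{15}$$

Since $u_\theta\in C$, Lemma 2 defines $\mu_\theta=\mu(w_{u_\theta})$. Fix a sequence $\theta\to0$ along which $\mu_\theta\to\mu$. Then $\|\mu\|\ge1/2$. Passing to the limit in $\mu_\theta\cdot w_{u_\theta}>0$ gives $\int G(\hat x)\,d\zeta\ge0$. Thus $\zeta$ is carried by the zero set of $G(\hat x)$, and $\mu/\|\mu\|$ is a multiplier.

Now take any persistent variation. Define

$$\gamma_v=\eta\,\Delta x\ \text{ off }D,\qquad\gamma_v=\max|\eta|\,(\sup|\Delta z|+M)\ \text{ on }D.$$

This function is bounded and upper semicontinuous. We claim that for every continuous $\gamma\ge\gamma_v$,

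$$c\,\Delta y(1)+\lambda F_x\Delta x(1)+\int\gamma\,d\zeta\ge0. \tag{16}$$

Put $d=(\Delta y(1),F_x\Delta x(1),\gamma)$ and let $\kappa>0$. Use (12) with $\delta$ so small that $1\notin D_\delta$. If $\delta$, $W$ and $\epsilon$ are small enough, the first two components of $(w_\sigma-w_u)/\epsilon$ are within $\kappa$ of those of $d$, and the third is at most $\gamma+\kappa$. Off $D_\delta$ the last assertion follows from $\gamma\ge\eta\,\Delta x$. On $D_\delta$ it follows from the value of $\gamma_v$ on $D$ and the continuity of $\gamma$. Hence

$$\mu'\cdot(w_\sigma-w_u)\le\epsilon\,(\mu'\cdot d+\kappa)\qquad\text{for all }\mu'\in\mathcal M.$$

For small $\theta$ we may take $u=u_\theta$. For small $\epsilon$ we then have $p(w_\sigma)>0$, and (10) and (15) give

$$-2\theta L\le\frac{p(w_\sigma)-p(w_u)}\epsilon\le\mu(w_\sigma)\cdot\frac{w_\sigma-w_u}\epsilon\le\mu(w_\sigma)\cdot d+\kappa.$$

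Let $\epsilon\to0$, so that $\mu(w_\sigma)\to\mu_\theta$ by Lemma 2. Then let $\theta\to0$, and finally $\kappa\to0$. This proves (16).

Let $\gamma$ decrease to $\gamma_v$. If $\zeta(D)=0$, then (16) and (9) give (13). Theorem 1(ii) gives (14). ∎

We next recover Theorems 2 and 3 of [1]. Two changes in their statement are needed. The multiplier of the state constraint must in general be a measure (see [13]). Also, $c=0$ must be permitted. For $\dot x=u^2$, $g=u$, $x(0)=x(1)=0$, the only allowed control is zero, and $H_u=0$ forces $c=0$.

An *infinitesimal variation* in the sense of [1] consists of a bounded measurable function $\xi$ and finitely many pulses. Each pulse has an instant $\tau\in[0,1)$, a height $\omega\ne0$ in $\mathbb R^m$, and a length $\ell>0$.

Given a finite list of such variations and small weights $\beta_i\ge0$, their operative sum $u_\beta$ is formed as follows.

- A pulse of the $i$th variation occupies an interval of length $\beta_i\ell$. Intervals with the same instant are laid end to end from $\tau$, in the order of the list.
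- Off these intervals, $u_\beta=\hat u+\sum\beta_i\xi_i$.
- On such an interval, $u_\beta$ is $\hat u+\omega$ plus the terms $\beta_i\xi_i$ of the variations with no pulse at that instant.

A variation is *admissible* if, taken alone, it gives members of $C$ for all small weights. We understand *operative convexity*, as its use in [1] requires, to mean that every list of admissible variations has $u_\beta\in C$ for all small $\beta$.

COROLLARY. *Let $h,h_x,h_u$ be continuous on $\mathbb R^n\times\mathbb R^m\times T$, with $h_x$ bounded for bounded $u$. Let $C$ be an operatively convex class of bounded measurable functions, not necessarily closed or uniformly bounded. If $\hat u$ is noninferior and right continuous, there is a multiplier such that*

$$\int_0^1H_u(t,\hat u)\,\xi\,dt+\sum_{\rm pulses}\ell\,\big(H(\tau,\hat u(\tau)+\omega)-H(\tau,\hat u(\tau))\big)\le0 \tag{17}$$

*for every admissible variation none of whose instants is an atom of $\zeta$.*

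*Proof.* For a pulse put $r=h(\hat x(\tau),\hat u(\tau)+\omega,\tau)-h(\hat x(\tau),\hat u(\tau),\tau)$. For an admissible variation let $b=\max|r|$, with $b=0$ if there are no pulses. Let $D$ be its set of instants, and put

$$v(t)=\int_0^th_u(\hat x,\hat u,s)\,\xi\,ds+\sum_{\tau<t}\ell\,r,\qquad M=3b\sum\ell.$$

The left side of (17) is $\int\Psi\,dv$. The multipliers form a compact set, and each inequality (16) defines a closed subset. It therefore suffices to satisfy (16) for finitely many admissible variations. List them in order of decreasing $b$.

For small $\beta_0$, the set $C'=\{u_\beta:\sum\beta_i\le\beta_0\}$ is an $L^1$-compact subclass of $C$ with values in a ball. Use the type $\mathcal F_1$. By the proof of Theorem 2, we need only show that each $v_i$ is persistent for $C'$.

On $C'$ the weak and $L^1$ topologies agree. Its members near $\hat u$ can be written as $u_\beta$ with $\beta$ small. Indeed, if $u_\beta\to\hat u$, then $\beta_i\to0$ for each variation with a pulse, since $|u_\beta-\hat u|\ge|\omega|/2$ on the pulse. The sum $\sum\beta_i\xi_i$ over the other variations then tends to zero in $L^1$. By Carathéodory's theorem it is a nonnegative combination of linearly independent $\xi_i$ from this sum, and the new coefficients tend to zero.

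Take $u=u_\beta$ and $\sigma=[u_{\beta'}]$, where $\beta'$ is obtained by adding $\epsilon$ to $\beta_i$. The arrangement of the pulses changes on a set $Z$ of measure $O(\epsilon)$. Off $Z$, the difference $u_{\beta'}-u_\beta$ equals $\epsilon\xi_i$, or possibly $0$ on a pulse. Since $e$ is Lipschitz, (10) holds.

Let $Q_\beta$ equal $r$ on each pulse and $0$ elsewhere. As $\beta,\epsilon\to0$, the set $Z$ and the pulses shrink to the instants from the right. By continuity, the integral in (11) is therefore, uniformly in $t$,

$$\epsilon\int_0^th_u(\hat x,\hat u,s)\,\xi_i\,ds+\int_0^t(Q_{\beta'}-Q_\beta)\,ds+\epsilon\,o(1).$$

Lengthening a pulse inserts an interval of length $\epsilon\ell$ with value $r$. It also shifts by $\epsilon\ell$ the later pulses at that instant, whose values have norm at most $b_i$ by our ordering. The primitive of $Q_\beta$ thus changes by $0$ before $\tau$, by $\epsilon\ell r$ after these pulses, and by at most $2b_i\epsilon\ell$ in between. This gives (11). ∎

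We turn to the converse. A condition is *valid on* $C$ if, in every problem of the given type posed on $C$, each noninferior control has a multiplier satisfying it.

THEOREM 3. *Let $C$ be a closed class and $V$ a field. The following are equivalent.*

(a) *$V$ is tangent.*

(b) *Inequality* (14) *is valid on $C$.*

(c) *Inequality* (14) *holds at every optimal control of every problem of the given type on $C$ with one criterion and no terminal or state constraint.*

*Proof.* Theorem 2 gives (a) ⇒ (b). In the problems of (c) the only multiplier is $c=1$, so (b) ⇒ (c).

Assume (c). We first show that for every $b\in\ell^2$ there is $\sigma\in K$ with

$$|b-P\sigma|=\operatorname{dist}(b,PK),\qquad(b-P\sigma)\cdot PV(\sigma)\le0. \tag{18}$$

For each $n$ put $\varphi=(\varphi_1,\dots,\varphi_n)$ and $b^n=(b_1,\dots,b_n)$. Lemma 1 gives $a_n$, with $\|a_n\|_\infty\le1/n$, and $u_n\in C$ minimizing

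$$|\langle\sigma,\varphi\rangle-b^n|^2+\langle\sigma,a_n\cdot e\rangle \tag{19}$$

over $K$. Up to a constant, (19) is $y(1)$ for the system

$$\dot x=\varphi(t,u),\quad x(0)=0,\qquad g=2(x-b^n)\cdot\varphi(t,u)+a_n(t)\cdot e(u).$$

This system is of type $\mathcal F$. Along $u_n$, equation (7) gives $\psi(t)=2(x(t)-x(1))$, so

$$H=2\big(b^n-\langle u_n,\varphi\rangle\big)\cdot\varphi-a_n\cdot e.$$

By (c), $\langle V(u_n),H\rangle\le0$. The functions (19) converge uniformly on $K$ to $|P\sigma-b|^2$. Any weak limit point of $u_n$ therefore satisfies (18).

We now use proximal aiming [14, Chap. 4]. Fix $u\in C$ and an integer $k$. Start from $p_0=P[u]$. Given $p_j$, choose $\sigma^j$ satisfying (18) for $b=p_j$, and put $p_{j+1}=p_j+PV(\sigma^j)/k$. With $Q=\max_K|PV|$,

$$\operatorname{dist}(p_{j+1},PK)^2\le|p_{j+1}-P\sigma^j|^2\le\operatorname{dist}(p_j,PK)^2+Q^2/k^2.$$

Hence $\operatorname{dist}(p_j,PK)\le Q/\sqrt k$ for $j\le k$.

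The polygons taking the value $p_j$ at $s=j/k$ are uniformly Lipschitz and approach the compact set $PK$. A subsequence converges uniformly to a curve $P\sigma_s$, with $\sigma_s\in K$ weakly continuous. Along it, $\sigma^{\lfloor ks\rfloor}\to\sigma_s$ weakly. Dominated convergence gives

$$P\sigma_s=P[u]+\int_0^sPV(\sigma_{s'})\,ds'.$$

This is (3) for every $\varphi_j$, and by density for every $\varphi$. ∎

By Theorems 2 and 3, the tangent fields of any closed class form a convex cone. For fields, then, the convexity assumed in [1] is a conclusion.

A set is *star-shaped about* a point if it contains the segment from that point to each of its members.

THEOREM 4. *Let $C$ be a closed class.*

(i) *For $\nu\in\mathcal R$, the inequality $\langle\nu,H\rangle\le\langle\hat u,H\rangle$ is valid on $C$ if and only if $K$ is star-shaped about $\nu$.*

(ii) *For the type $\mathcal F_1$ and a control $w$, the inequality $\int H_u(t,\hat u)(w-\hat u)\,dt\le0$ is valid on $C$ if and only if $C$ is star-shaped about $w$ in $L^1(T;\mathbb R^m)$.*

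*One multiplier serves all such $\nu$ and $w$. In particular, the inequality in* (ii) *is valid for all $w\in C$ if and only if $C$ is convex.*

*Proof.* (i) Apply Theorem 3 to $V(\sigma)=\nu-\sigma$. The only solution of (3) is $\sigma_s=\nu+\exp(-s)([u]-\nu)$. If these curves lie in $K$ for all $u\in C$, then by continuity so do those starting anywhere in $K$. Iteration gives the whole segments. The converse is immediate.

(ii) Apply Theorem 3 to the field $\langle V(\sigma),\varphi\rangle=\langle\sigma,\varphi_u\cdot(w(t)-u)\rangle$. It is weakly continuous because $\mathcal F_1$ is uniformly dense in $\mathcal F_0$. For $u_0\in C$, the controls $u_s=w+\exp(-s)(u_0-w)$ solve (3). So $V$ is tangent if $C$ is star-shaped about $w$.

Conversely, let $\sigma_s\in K$ solve (3) from $u_0$. Test with $\chi(t)(u-w(t))$ and $\chi(t)|u-w(t)|^2$, for bounded measurable $\chi$. For each $s$ and almost every $t$, the variable $u-w(t)$ has under $\sigma_s(t)$ the mean $\exp(-s)(u_0-w)$ and the second moment $\exp(-2s)|u_0-w|^2$. Its variance is zero, so $\sigma_s=[u_s]$. A sequence in $C$ converging weakly to $u_s$ converges in $L^2$, as the test function $|u-u_s(t)|^2$ shows. Hence $u_s\in C$, and iteration gives the whole segment.

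The common multiplier is that of Theorem 2. ∎

THEOREM 5. *For a closed class $C$ and any type, the following are equivalent.*

(a) *The integral maximum principle is valid on $C$:*

$$\int_0^1H(t,\hat u(t))\,dt=\max_{u\in C}\int_0^1H(t,u(t))\,dt. \tag{20}$$

(b) *For all $u,u'\in C$, the relaxed control $\frac12([u]+[u'])$ lies in $K$. Equivalently, $K$ is convex.*

(c) *For all $u_0,\dots,u_d\in C$ and $\delta>0$, there is a weakly continuous map $\alpha\mapsto u_\alpha$ from the standard $d$-simplex into $C$ with $|P([u_\alpha]-\sum\alpha_i[u_i])|<\delta$.*

(d) *For every $n$ and $\varphi\in\Phi^n$, the set $S=\{\langle u,\varphi\rangle:u\in C\}$ contains the relative interior of its convex hull.*

For $\mathcal F_0$, the continuity in (c) is continuity in $L^1$, and (c) is the approximation property behind Gamkrelidze's quasiconvex families [2]. Statement (d) is a form of Lyapunov's convexity theorem for the class.

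*Proof.* The two forms of (b) agree because $K$ is closed and $C$ is dense in it. Theorem 4(i) gives (a) ⇔ (b).

(b) ⇒ (c). We add nearly orthogonal corrections, in the manner of convex integration [15]. Norms and inner products are those of $L^2(T;\ell^2)$. Put $\delta_k=2^{-k}\delta/5$ and $s_0(\alpha)=\sum\alpha_i[u_i]$.

Suppose that norm continuous maps $s_0,\dots,s_k$ into $K$ are given. Triangulate the simplex so that $s_k$ oscillates by less than $\delta_k$ on each cell. For the vertices $\alpha^1,\alpha^2,\dots$ in turn, choose $u^j\in C$ so that $w_j=[u^j]-s_k(\alpha^j)$ satisfies

$$|Pw_j|<\delta_k,\qquad|(w_j,w_i)|<\delta_k\ \ (i<j),\qquad|(w_j,s_l(\alpha))|<\delta_k\ \ (l\le k,\ \text{all }\alpha).$$

This is possible because $s_k(\alpha^j)$ is a weak limit of members of $C$, and weak convergence of a sequence is uniform on norm compact sets.

Let $s_{k+1}$ be affine on each cell, with value $[u^j]$ at $\alpha^j$. By (b) it maps into $K$. If $\alpha$ has barycentric coordinates $\kappa_j$ in its cell, then

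$$\Big\|s_{k+1}(\alpha)-s_k(\alpha)-\sum\kappa_jw_j\Big\|\le\delta_k. \tag{21}$$

Thus $|P(s_{k+1}-s_k)|\le2\delta_k$. The maps $s_k$ converge uniformly in the weak metric to a weakly continuous map $s$, and $|P(s-s_0)|<\delta$.

It remains to show that $s(\alpha)\in C$ for each fixed $\alpha$. By (21), $|(s_{k+1}-s_k,s_l)|\le2\delta_k$ for $l\le k$. Hence, for $l<k$,

$$0\le\|s_k-s_l\|^2\le\|s_k\|^2-\|s_l\|^2+8\delta_l.$$

It follows first that the bounded sequence $\|s_k\|^2$ converges, and then that $s_k(\alpha)$ converges in norm. By (21), $\sum\kappa_jw_j\to0$ as $k\to\infty$. But

$$\Big\|\sum\kappa_jw_j\Big\|^2\ge\sum\kappa_j^2\|w_j\|^2-\delta_k,$$

and some $\kappa_j$ is at least $1/(d+1)$. For that vertex $\|w_j\|\to0$. Therefore $\operatorname{dist}(s_k(\alpha),C)\le\delta_k+\|w_j\|\to0$, and $s(\alpha)\in C$ since $C$ is closed.

(c) ⇒ (d). Surround a relative interior point of $\operatorname{conv}S$ by a simplex $\Sigma\subset\operatorname{conv}S$ of full dimension in the affine hull of $S$. Write each vertex as a convex combination of finitely many points $\langle u_i,\varphi\rangle$, and extend the weights affinely over $\Sigma$. By (c) there are continuous maps $\Sigma\to S$ arbitrarily close to the identity. By Brouwer's theorem, a sufficiently close one takes the given point as a value.

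(d) ⇒ (b). Each $S$ has convex closure. Hence every weak neighborhood of $\frac12([u]+[u'])$ meets $C$. ∎

**Examples.**

*Example 1: signals of constant modulus with one-sided spectrum.* Let $U$ be the unit circle in the complex plane. Let $C$ be the closed class of controls with $\int u\exp(2\pi ikt)\,dt=0$ for all $k\ge1$. These are the boundary values of inner functions. The class contains no segment, and no two of its members agree on a set of positive measure, so needle variations are impossible.

By a theorem of Carathéodory [16, Chap. I], every analytic function bounded by one in the disc is a locally uniform limit of finite Blaschke products. For the type $\mathcal F_{\rm aff}$, the set $K$ is therefore the unit ball of $H^\infty$, which is convex. So (20) is valid for systems affine in the control.

For the type $\mathcal F_0$ it is not valid. The identity $\int u^2dt=(\int u\,dt)^2$ holds on $C$ and passes to $K$, but it fails for $\frac12([1]+[-1])$.

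*Example 2: a totally disconnected class.* This construction is modeled on Erdős's space [17]. Let $U$ be the product of the unit circle and $[0,1]$, with type $\mathcal F_{\rm aff}$. Relaxed controls are then functions into $\operatorname{conv}U$, with the weak topology of $L^2$.

Let $r_n$ be the Rademacher functions and $a_n=n^{-1/2}$. Take a countable $L^1$-dense set of measurable functions $T\to[0,1]$. Arrange it in a sequence $b_n$ so that each member occurs on a set of indices with $\sum a_n^2=\infty$. For a finite set $S$ of indices put

$$u_S=\exp\Big(i\sum_{n\in S}a_nr_n\Big),\qquad\pi_S=\prod_{n\in S}\cos a_n.$$

Let $w_S$ be obtained from $0$ by applying $w\mapsto w\cos a_n+(1-\cos a_n)b_n$ for $n\in S$, in increasing order. Let $C$ be the $L^1$ closure of the pairs $(u_S,w_S)$. The Walsh coefficient $\int u_S\prod_{n\in I}r_n\,dt$ equals $\pi_S\prod_{n\in I}(i\tan a_n)$ if $I\subset S$, and zero otherwise.

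Fix $b$ in the dense set and $0<s<1$. Adjoin to $S$ increasingly remote finite blocks $S'$ on which $b_n=b$, chosen so that $\pi_{S'}\to s$. The resulting pairs tend weakly to $s(u_S,w_S)+(1-s)(0,b)$. By closure, $K$ is star-shaped about $(0,b)$ for every measurable $b:T\to[0,1]$. Theorem 4 gives, under any constraints of the form (6), a multiplier with

$$\int_0^1H(t,\hat u(t))\,dt\ge\int_0^1\max_{0\le b\le1}H\big(t,(0,b)\big)\,dt.$$

Yet every weakly continuous path in $C$ is constant. To see this, let $(u,w)=\lim(u_{S_k},w_{S_k})$ in $L^1$. We may suppose that $S_k\to S$ pointwise, with $S$ possibly infinite, and that $\pi_{S_k}$ converges. Since $|u|=1$, Parseval's identity forces $\lim\pi_{S_k}=\pi_S>0$. Hence $S$ determines $u$, and

$$1_S(n)=\frac{\int u\,r_n\,dt}{i\tan a_n\int u\,dt}$$

is weakly continuous on $C$. Moreover $|w-w_{S\cap[1,l]}|\le1-\pi_{S\cap(l,\infty)}\to0$ as $l\to\infty$, so $S$ also determines $w$. Thus $C$ maps continuously and injectively into the Cantor set.

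*Example 3: closedness cannot be omitted.* Let $U=\{0,1\}$ and let $\alpha\in(0,1)$ be irrational. Let $C$ consist of $\hat u=1_{[0,\alpha]}$ and the step functions with rational switching times. Then $K=\mathcal R$ is convex. For $\dot x=u$, $x(0)=0$, $x(1)=\alpha$ and $g=-tu$, the only allowed control is $\hat u$. Here $H=(ct-\lambda)u$. Condition (20) would require $ct-\lambda\ge0$ before $\alpha$ and $ct-\lambda\le0$ after it. Since $c\ge0$, this forces $c=\lambda=0$.
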